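\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\hvartheta}{\widehat{\vartheta}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change}
\theorembodyfont{\itshape}
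\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rmfamily}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of mixing convergence of LSE\\[1mm]
for supercritical AR(2) processes\\[2mm]
with Gaussian innovations}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short and elementary proof of a theorem of Barczy, Ned\'enyi and Pap
on mixing convergence of the randomly scaled least squares estimator for
supercritical autoregressive processes of order 2 with Gaussian innovations.
We replace the regressors by a forecast made at the middle of the sample.
At an exponentially small cost, this turns the scaled error into a vector that
is exactly normal and exactly independent of the first half of the sample.
The proof needs no stable limit theorem, no limit of the process or of its sums
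of squares, and no moment condition on the initial values.
\end{abstract}

\section{Introduction}\label{section_intro}

The limit theory of the Least Squares Estimator (LSE) for supercritical
AutoRegressive (AR) processes was started by White \cite{Whi} and Anderson
\cite{And}.
For an AR(1) process with Gaussian innovations, Anderson showed that the error
of the LSE, multiplied by the square root of the sum of the squared regressors,
is asymptotically normal.
H\"ausler and Luschgy \cite[Example 8.10]{HauLus} proved that this convergence
is mixing in the sense of R\'enyi \cite{Ren} (see Appendix
\ref{section_mixing}), so the limit law is unchanged by conditioning on any
event of positive probability.
This note is about the corresponding result for processes of order 2.

Let $(Z_k)_{k\in\NN}$ be independent random variables with law
$\cN(0,\sigma^2)$, where $\sigma>0$.
Given $\vartheta_1,\vartheta_2\in\RR$ and a pair $(X_{-1},X_0)$ of real random
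variables independent of $(Z_k)_{k\in\NN}$, put
\begin{equation}\label{AR2}
 X_k=\vartheta_1X_{k-1}+\vartheta_2X_{k-2}+Z_k,\qquad k\in\NN.
\end{equation}
Denote by $\lambda_1$ and $\lambda_2$ the roots of
$x^2-\vartheta_1x-\vartheta_2$, ordered so that $|\lambda_1|\geq|\lambda_2|$.
The process is supercritical if $|\lambda_1|>1$.

Barczy, Ned\'enyi and Pap \cite[Theorem 3.1]{BarNedPap} proved that if the roots
are real and $|\lambda_1|>\max\{1,|\lambda_2|\}$, then the error of the LSE of
$(\vartheta_1,\vartheta_2)$, scaled by a matrix computed from the observations,
converges mixing to a normal law supported on a line.
They determine the almost sure growth of the process and of the scaling matrix,
and then check the four conditions of a multidimensional stable limit theorem
proved in the companion paper of Barczy and Pap \cite{BarPap}.
We know of no other proof.
Earlier limit theorems for supercritical AR processes of higher order, with
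other scalings and other modes of convergence, are due to Jeganathan \cite{Jeg},
Touati \cite{Tou} and Monsour \cite{Mon}, among others; see
\cite[Sections 1 and 4]{BarNedPap}.

We prove the theorem of Barczy, Ned\'enyi and Pap directly.
Each coordinate of the scaled error is the inner product of $(Z_1,\ldots,Z_n)$
with a random unit vector, namely the direction of a regressor.
The regressors have length of order $|\lambda_1|^n$.
Their first $n/2$ coordinates, and the effect on them of the last $n/2$
innovations, are only of order about $|\lambda_1|^{n/2}$.
Once both are deleted, the unit vector is determined by the first half of the
sample and acts only on the innovations of the second half.
The inner product is then normal and independent of the first half for every
$n$, and mixing convergence follows.

Section \ref{section_LSE} expresses the scaled error through inner products.
Section \ref{section_result} states the theorem, together with two by-products
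of the proof.
In Section \ref{section_discussion} we compare the argument with earlier ones
and say which ideas are borrowed.
Section \ref{section_proofs} contains the proofs, and Appendix
\ref{section_mixing} the definition of mixing convergence.

Throughout, $\NN$ is the set of positive integers, $\langle\cdot,\cdot\rangle$
and $\|\cdot\|$ are the Euclidean inner product and norm, $0^0:=1$, and empty
sums are zero.
We write $\cF_n:=\sigma(X_{-1},X_0,\ldots,X_n)$ for $n\geq0$, and
$\cF_\infty:=\sigma(\bigcup_{n\geq0}\cF_n)$.

\section{Preliminaries on LSE}\label{section_LSE}

For a sample size $n\geq3$, consider the following vectors in $\RR^n$, whose
dependence on $n$ is not shown in the notation:
\[
 \bx:=(X_0,\ldots,X_{n-1})^\top,\qquad
 \by:=(X_{-1},\ldots,X_{n-2})^\top,\qquad
 \bz:=(Z_1,\ldots,Z_n)^\top .
\]
An LSE $(\hvartheta_1^{(n)},\hvartheta_2^{(n)})$ is a minimizer of
$(a,b)\mapsto\sum_{k=1}^n(X_k-aX_{k-1}-bX_{k-2})^2$ on $\RR^2$.
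The scaled error studied in \cite{BarNedPap} is
\begin{equation}\label{Tn}
 \bT_n:=
 \begin{bmatrix}
  \bigl(\sum_{k=1}^nX_{k-1}^2\bigr)^{1/2}
  &\dfrac{\sum_{k=1}^nX_{k-1}X_{k-2}}{\bigl(\sum_{k=1}^nX_{k-1}^2\bigr)^{1/2}}\\[5mm]
  \dfrac{\sum_{k=1}^nX_{k-1}X_{k-2}}{\bigl(\sum_{k=1}^nX_{k-2}^2\bigr)^{1/2}}
  &\bigl(\sum_{k=1}^nX_{k-2}^2\bigr)^{1/2}
 \end{bmatrix}
 \begin{bmatrix}
  \hvartheta_1^{(n)}-\vartheta_1\\[1mm]
  \hvartheta_2^{(n)}-\vartheta_2
 \end{bmatrix}.
\end{equation}
As in \cite{BarNedPap}, we begin by removing the estimator from \eqref{Tn} with
the normal equations.

\begin{Lem}\label{Lem_LSE}
Let $n\geq3$.
Almost surely, $\bx$ and $\by$ are linearly independent, the LSE exists and is
unique, and
\begin{equation}\label{Tn_inner}
 \bT_n=\left(\frac{\langle\bx,\bz\rangle}{\|\bx\|},\
             \frac{\langle\by,\bz\rangle}{\|\by\|}\right)^{\!\top}.
\end{equation}
\end{Lem}

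\section{Mixing convergence of the randomly scaled LSE}\label{section_result}

The following is Theorem 3.1 of \cite{BarNedPap}, without the assumption made
there that $X_{-1}$ and $X_0$ have finite second moments.

\begin{Thm}\label{Thm_main}
Let $(X_k)_{k\geq-1}$ be the process \eqref{AR2}, and assume that $\lambda_1$
and $\lambda_2$ are real, $|\lambda_1|>|\lambda_2|$ and $|\lambda_1|>1$.
Then
\[
 \bT_n\to\sigma N\begin{bmatrix}1\\ \sign(\lambda_1)\end{bmatrix}
 \qquad\text{$\cF_\infty$-mixing as $n\to\infty$,}
\]
where $N$ has law $\cN(0,1)$ and is independent of $\cF_\infty$.
\end{Thm}

\begin{Rem}\label{Rem_rate}
The proof also gives a rate.
It constructs standard normal random variables $N_n$, with $N_n$ independent of
$\cF_{\lfloor n/2\rfloor}$, such that for every
$q>\max\{|\lambda_1|^{-1/2},|\lambda_2/\lambda_1|\}$,
\[
 \bT_n-\sigma N_n\begin{bmatrix}1\\ \sign(\lambda_1)\end{bmatrix}=o(q^n)
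 \qquad\text{almost surely as $n\to\infty$.}
\]
\end{Rem}

The gap between $|\lambda_1|$ and $|\lambda_2|$ is needed only to tie the two
coordinates of $\bT_n$ together.
For a single coordinate, the same argument covers the whole supercritical
region.

\begin{Pro}\label{Pro_marginal}
Let $(X_k)_{k\geq-1}$ be the process \eqref{AR2}, and assume only that
$|\lambda_1|>1$, so the roots may be complex, equal or opposite.
Then each coordinate of $\bT_n$ converges $\cF_\infty$-mixing to $\sigma N$ as
$n\to\infty$, with $N$ as in Theorem \ref{Thm_main}.
\end{Pro}

\section{Discussion on related proofs}\label{section_discussion}

First we consider the proof in \cite[Section 6]{BarNedPap}.
It shows that $\lambda_1^{-n}X_n$ converges almost surely to an absolutely
continuous random variable $Y$, distinguishing the cases $|\lambda_2|<1$,
$|\lambda_2|=1$ and $|\lambda_2|>1$.
It then finds the growth of the sums of squares by the Toeplitz lemma, bounds a
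two-dimensional martingale by Lenglart's inequality, and computes the limit of
the conditional characteristic functions of its scaled increments.
Mixing convergence itself comes from \cite[Theorem 1.4]{BarPap}, a
multidimensional version of \cite[Theorem 8.2]{HauLus}.
That theorem delivers the limit as a random series, whose law is identified at
the end.

None of these steps occurs below.
The limit theorems we use are the Borel--Cantelli lemma, the strong law of large
numbers, dominated convergence and L\'evy's upward theorem, and all values of
$\lambda_2$, including $0$ and $\pm1$, are treated together.
On the other hand, our argument relies on the normality of the innovations,
whereas the theorem in \cite{BarPap} is not restricted to Gaussian models.

Next we turn to the classical method for AR(1) processes, to which our proof
owes the most.
Anderson \cite{And} approximates the numerator and the denominator of the LSE in
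terms of two geometrically weighted sums, dominated by the early and by the late
innovations, respectively, and proves that these sums are asymptotically
independent \cite[Theorem 2.3]{And}.
The idea of separating early from late innovations is his.
The closest step to our truncation that we know is in Dehay
\cite[proof of Lemma 2]{Deh}, on periodic AR(1) processes: there the early sum
is frozen at time $n/4$, and only the second half of the numerator is kept.
Blumensaat \cite[Theorems 2.1--2.3]{Blu} has recently extended Anderson's method
to dependent innovations, with an almost sure approximation of the randomly
scaled AR(1) error.
His result for order 2 \cite[Proposition 3.2]{Blu} concerns consistency.

These works, like \cite{BarNedPap}, construct the limit of the rescaled process
and analyse numerator and denominator separately.
We make the same truncation in both, so that their ratio remains an inner product
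with a unit vector.
The conditional law of that inner product does not depend on the unit vector,
and hence we never have to show that the vector converges, or even to know where
it points.
This is what shortens the proof.
It is also why Proposition \ref{Pro_marginal} requires so little extra work,
although $\lambda_1^{-n}X_n$ need not converge in its setting.

Two further ingredients are standard.
Lower bounds for explosive regressors by anti-concentration, such as
\eqref{small_ball}, are used in system identification; see, e.g., Faradonbeh,
Tewari and Michailidis \cite{FarTewMic}.
The passage from independence of a growing past to mixing convergence, in Step 3
below, goes back to R\'enyi \cite{Ren}; see also \cite[Chapter 3]{HauLus}.
We prove both in the form needed.

\section{Proofs}\label{section_proofs}

\noindent\textbf{Proof of Lemma \ref{Lem_LSE}.}
The second and third rows of the matrix $[\bx\ \by]$ have determinant
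$X_1^2-X_0X_2$.
On $\{X_0=0\}$ this equals $X_1^2$, and $X_1$ has a density.
On $\{X_0\ne0\}$ its conditional law given $\cF_1$ is a non-degenerate normal
law.
So it is almost surely non-zero, which gives linear independence, and therefore
existence and uniqueness of the LSE.
Put $d_i:=\hvartheta_i^{(n)}-\vartheta_i$, $i=1,2$.
By \eqref{AR2}, the least squares residual is $\bz-d_1\bx-d_2\by$.
It is orthogonal to $\bx$ and $\by$, that is,
\[
 \|\bx\|^2d_1+\langle\bx,\by\rangle d_2=\langle\bx,\bz\rangle,\qquad
 \langle\bx,\by\rangle d_1+\|\by\|^2d_2=\langle\by,\bz\rangle .
\]
Dividing by $\|\bx\|$ and $\|\by\|$, respectively, gives \eqref{Tn_inner}.
\proofend

\bigskip

\noindent\textbf{Proof of Theorem \ref{Thm_main}.}
We absorb the initial values into the innovations by putting $Z_{-1}:=X_{-1}$
and $Z_0:=X_0-\vartheta_1X_{-1}$.
The pair $(Z_{-1},Z_0)$ is independent of $(Z_k)_{k\in\NN}$, and
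$\cF_k=\sigma(Z_{-1},\ldots,Z_k)$ for $k\geq0$.
Let $\psi_{-1}:=0$, $\psi_0:=1$ and
$\psi_k:=\vartheta_1\psi_{k-1}+\vartheta_2\psi_{k-2}$ for $k\in\NN$.
By induction,
\begin{equation}\label{MA}
 X_k=\sum_{j=-1}^k\psi_{k-j}Z_j,\qquad k\geq-1.
\end{equation}
Solving the recursion gives
$\psi_k=(\lambda_1^{k+1}-\lambda_2^{k+1})/(\lambda_1-\lambda_2)$.
Hence, with $C:=(|\lambda_1|+|\lambda_2|)/(|\lambda_1|-|\lambda_2|)$,
\begin{equation}\label{psi}
 C^{-1}|\lambda_1|^k\leq|\psi_k|\leq C|\lambda_1|^k,\qquad
 \psi_k-\lambda_1\psi_{k-1}=\lambda_2^k,\qquad k\geq0.
\end{equation}

\medskip

\textsl{Step 1 (the forecast and an exactly normal variable):}
Let $n\geq3$ and $m:=\lfloor n/2\rfloor$, so that $1\leq m\leq n-2$.
Define the $\cF_m$-measurable vector $\bw=(w_1,\ldots,w_n)^\top$ by
\begin{equation}\label{w}
 w_k:=0\quad\text{for $k\leq m$,}\qquad
 w_k:=\sum_{j=-1}^m\psi_{k-1-j}Z_j\quad\text{for $k>m$.}
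\end{equation}
For $k>m$, this is the value that $X_{k-1}$ would take if the innovations after
time $m$ were zero.
The coordinate $w_n$ is the sum of $\psi_{n-2}Z_1$ and a random variable
independent of $Z_1$.
As the density of $Z_1$ is bounded by $1/(2\sigma)$, we get
\begin{equation}\label{small_ball}
 \PP(\|\bw\|\leq t)\leq\PP(|w_n|\leq t)\leq\frac{t}{\sigma|\psi_{n-2}|}
 \leq\frac{Ct}{\sigma|\lambda_1|^{n-2}},\qquad t\geq0.
\end{equation}
In particular, $\bw\ne\bzero$ almost surely, and we may set
\[
 N_n:=\frac{\langle\bw,\bz\rangle}{\sigma\|\bw\|}
     =\sum_{k=m+1}^n\frac{w_k}{\|\bw\|}\,\frac{Z_k}{\sigma}.
\]
The coefficients $w_k/\|\bw\|$ are $\cF_m$-measurable and their squares add up to
one, while $(Z_{m+1},\ldots,Z_n)/\sigma$ is a standard normal vector independent
of $\cF_m$.
So the conditional law of $N_n$ given $\cF_m$ is $\cN(0,1)$.
In other words, $N_n$ is standard normal and independent of $\cF_m$.

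\medskip

\textsl{Step 2 (replacing the regressors by the forecast):}
Put
\[
 \rho:=\max\{|\lambda_1|^{1/2},|\lambda_2|\}\in(1,|\lambda_1|),\qquad
 K_n:=\sum_{j=-1}^n|Z_j|,
\]
and let $1\leq k\leq n$.
By \eqref{MA} and \eqref{w}, the difference $X_{k-1}-w_k$ is the sum of the terms
$\psi_{k-1-j}Z_j$ over $-1\leq j<k$ if $k\leq m$, and over $m<j<k$ if $k>m$.
In both cases $0\leq k-1-j\leq n/2$.
Thus the two parts of \eqref{psi} give
\[
 |X_{k-1}-w_k|\leq C\rho^nK_n,\qquad
 |X_{k-1}-\lambda_1X_{k-2}|
 =\biggl|\sum_{j=-1}^{k-1}\lambda_2^{k-1-j}Z_j\biggr|\leq\rho^nK_n .
\]
Consequently, $\|\bu-\bw\|\leq(C+1)\sqrt n\,\rho^nK_n$ both for $\bu=\bx$ and for
$\bu=\lambda_1\by$.
Each of the unit vectors $\bu/\|\bu\|$ and $\bw/\|\bw\|$ lies within distance
$\|\bu-\bw\|/\|\bw\|$ of $\bu/\|\bw\|$.
By the Cauchy--Schwarz inequality and $\|\bz\|\leq K_n$, it follows that
\begin{equation}\label{CS}
 \left|\frac{\langle\bu,\bz\rangle}{\|\bu\|}-\sigma N_n\right|
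 \leq\frac{2\|\bu-\bw\|\,\|\bz\|}{\|\bw\|}
 \leq\frac{2(C+1)\sqrt n\,\rho^nK_n^2}{\|\bw\|}.
\end{equation}
Fix $r\in(\rho,|\lambda_1|)$.
Almost surely, $\|\bw\|>r^n$ for all large $n$, by \eqref{small_ball} and the
Borel--Cantelli lemma, and $K_n=O(n)$, by the strong law of large numbers.
By Lemma \ref{Lem_LSE}, the ratio $\langle\bu,\bz\rangle/\|\bu\|$ is the first
coordinate of $\bT_n$ when $\bu=\bx$, and $\sign(\lambda_1)$ times the second
when $\bu=\lambda_1\by$.
So, with $\bv:=(1,\sign(\lambda_1))^\top$ and $\bS_n:=\sigma N_n\bv$,
\begin{equation}\label{approx}
 \|\bT_n-\bS_n\|=O\bigl(n^{5/2}(\rho/r)^n\bigr)\to0
 \qquad\text{almost surely as $n\to\infty$.}
\end{equation}
Taking $r$ close to $|\lambda_1|$ also proves Remark \ref{Rem_rate}.

\medskip

\textsl{Step 3 (mixing convergence):}
Let $\xi$ be integrable and $\cF_\infty$-measurable, let $h:\RR^2\to\RR$ be
bounded and continuous, and put $\xi_m:=\EE(\xi\,|\,\cF_m)$.
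By Step 1, $\EE(\xi_mh(\bS_n))=\EE(\xi)\EE(h(\sigma N\bv))$, whence
\[
 \bigl|\EE(\xi h(\bT_n))-\EE(\xi)\EE(h(\sigma N\bv))\bigr|
 \leq\EE\bigl(|\xi|\,|h(\bT_n)-h(\bS_n)|\bigr)+\sup|h|\cdot\EE|\xi-\xi_m| .
\]
The law of $\bS_n$ does not depend on $n$, and $h$ is uniformly continuous on
bounded sets, so \eqref{approx} implies $h(\bT_n)-h(\bS_n)\to0$ in probability.
The first term on the right therefore tends to zero by dominated convergence.
Since $m\to\infty$, we have $\EE|\xi-\xi_m|\to0$ by L\'evy's upward theorem
\cite[Section 14.2]{Wil}.
This verifies the definition \eqref{mixing} of mixing convergence.
\proofend

\bigskip

\noindent\textbf{Proof of Proposition \ref{Pro_marginal}.}
Put $R:=|\lambda_1|$.
Lemma \ref{Lem_LSE} and \eqref{MA} hold for arbitrary roots, and the real numbers
$\psi_k$ are given by $\psi_k=\sum_{\ell=0}^k\lambda_1^\ell\lambda_2^{k-\ell}$.
This formula and its consequence $\psi_k-\lambda_2\psi_{k-1}=\lambda_1^k$ yield
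\[
 |\psi_k|\leq(k+1)R^k,\qquad
 \max\{|\psi_k|,|\psi_{k-1}|\}\geq\frac{R^k}{1+R},\qquad k\geq0.
\]
Fix $i\in\{1,2\}$, let $\bu:=(X_{1-i},\ldots,X_{n-i})^\top$, and define $\bw$ by
\eqref{w} with $\psi_{k-i-j}$ in place of $\psi_{k-1-j}$.
The coefficients of $Z_1$ in $w_n$ and $w_{n-1}$ are $\psi_{n-i-1}$ and
$\psi_{n-i-2}$.
Using the one of larger absolute value in Step 1, we obtain
$\PP(\|\bw\|\leq t)\leq(1+R)t/(\sigma R^{n-3})$, and again $N_n$ is standard
normal and independent of $\cF_m$.
As in Step 2, $X_{k-i}-w_k$ involves only coefficients $\psi_\ell$ with
$\ell\leq n/2$, so $\|\bu-\bw\|\leq n^{3/2}R^{n/2}K_n$.
The first inequality in \eqref{CS} and the argument following it, with
$r\in(R^{1/2},R)$, show that the $i$th coordinate of $\bT_n$ is
$\sigma N_n+o(1)$ almost surely.
Step 3, applied in dimension one, completes the proof.
\proofend

\appendix

\section{Mixing convergence}\label{section_mixing}

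Let $\cG$ be a sub-$\sigma$-field of the underlying probability space, and let
$\bT_n$ and $\bT$ be $\RR^d$-valued random variables, with $\bT$ independent of
$\cG$ (the space may be enlarged to carry $\bT$).
Then $\bT_n\to\bT$ \emph{$\cG$-mixing} as $n\to\infty$ if
\begin{equation}\label{mixing}
 \lim_{n\to\infty}\EE(\xi h(\bT_n))=\EE(\xi)\EE(h(\bT))
\end{equation}
for every integrable $\cG$-measurable $\xi$ and every bounded continuous
$h:\RR^d\to\RR$; see \cite[Chapter 3]{HauLus}.
In \cite[Appendix A]{BarNedPap}, $\xi$ is an arbitrary integrable random variable
and $h(\bT_n)$ is replaced by $\EE(h(\bT_n)\,|\,\cG)$.
The two definitions agree, because
$\EE\bigl(\xi\EE(h(\bT_n)\,|\,\cG)\bigr)=\EE\bigl(\EE(\xi\,|\,\cG)h(\bT_n)\bigr)$.

\end{document}
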